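# Least Exploitable Policies and Best Training Partners for Two-Player Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

***Abstract*— Exploitability is the loss of a policy against a challenger who knows both the policy and the game. Minimax Q methods collect data against a training partner and then play the linear programming solution of the learned Q function. We ask how exploitable a learned policy must be, and which partner is best. For every finite discounted two-player zero-sum Markov game (TZMG) with unique optimal strategies at each state, we determine the exact constant in the $N^{-1/2}$ exploitability after $N$ training rounds. There are three contributions. 1) The constants of the linear programming policy, the best stationary learner, and the best unrestricted learner are the gains of an informed challenger that is, respectively, unconstrained, required to match the Nash action frequencies, and required to match the whole law of Nash play. The lower bounds cover adaptively chosen partners, and the best partner solves a convex program. 2) In recurrent games with long horizons, stationary learners need $\Theta(1/(1-\gamma))$ times as much data as unrestricted ones. 3) If the opponent does not control the transitions and the linear programming policy is played, a best-responding partner needs at most twice the data of the best partner. The factor two is sharp, and no finite factor holds for Nash or random partners.**

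***Index Terms*— Experimental design, exploitability, local asymptotic minimax, Markov game, Nash equilibrium, training partner.**

## I. Introduction

Markov games describe sequential decisions made by players with conflicting interests [1], [2]. In a known discounted TZMG, an optimal policy is stationary and is obtained by solving one linear program per state. In an unknown game, the usual practice is to estimate the Q function and solve the same programs.

The minimax Q network (M2QN) algorithm of Zhu and Zhao [3] follows this practice and uses two kinds of opponents. A *training partner* generates the data, and a *challenger* is trained afterward to exploit the result. In their experiments, a partner that attacks the current policy compares favorably with a Nash partner and a random partner. This suggests a question that convergence theorems do not answer. Over all partners and all ways of turning data into a policy, how little can be left for the challenger?

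Most existing guarantees concern the worst game. They include approximation bounds [4], nearly minimax sample complexities [5], [6], and guarantees for training against an exploiter [7]. The closest instance-dependent result is by Maiti *et al.* [8], who treat $n\times2$ matrix games up to logarithmic factors and leave general matrix games open. These bounds do not identify the leading constant of a given game, which is needed to rank partners and output rules.

Several ideas used below have earlier sources. Maiti *et al.* [9] showed that adjusting an empirical equilibrium in response to the opponent's actions gives polylogarithmic Nash regret in matrix games, and that ignoring those actions does not. An informed player who must conceal information is central to repeated games with incomplete information [10] and to insider trading [11], and Gaussian limits for such problems appear in [12] and [13]. Our statistical lower bound follows the Hájek–Le Cam method [14], which Armstrong [15] applied to adaptive experiments. Our comparison of partners is in the spirit of the Kiefer–Wolfowitz equivalence theorem [16].

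This article gives matching upper and lower bounds, including the constant, for Markov games of any finite size and any discount factor. To our knowledge, these are the first such results for exploitability, even in matrix games. They show that the linear programming policy can waste an arbitrarily large factor in data, even among stationary policies.

Section II states the model. Section III introduces handicapped policies and informed challengers. Section IV proves the main theorem and its long-horizon form. Section V compares training partners, and Section VI concludes.

## II. Preliminary

### A. Markov Game and Exploitability

The state set $\mathcal S$, own action set $\mathcal A$, and opponent action set $\mathcal O$ are finite. At $x=(s,a,o)$, a reward and a next state $y=(r,s')$ are drawn from an unknown law $P(\cdot|x)$ on a fixed finite set. The discount factor is $\gamma\in(0,1)$, and the initial distribution $\rho$ is positive on every state.

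The history $h_t$ contains all states, actions, and rewards up to $s_t$. A policy maps histories to action distributions. It is *stationary* if it depends only on the current state. Let $J_P(\pi,\mu)$ be the expected discounted return, let $V_P$ and $Q_P$ be the minimax values, and put $v_P=\sum_s\rho(s)V_P(s)$. We view $Q_P(s)$ as an $\mathcal A\times\mathcal O$ matrix. The exploitability of $\pi$ is
$$\mathrm{Ex}_P(\pi)=v_P-\inf_\mu J_P(\pi,\mu).$$
Telescoping the Bellman equation gives
$$v_P-J_P(\pi,\mu)=\mathbb E_P^{\pi,\mu}\sum_{t\ge0}\gamma^t g_P(h_t,o_t),\qquad g_P(h,o)=V_P(s)-\pi(h)^\top Q_P(s)e_o, \tag{1}$$
where $s$ is the last state of $h$.

Unmarked norms are maximum norms. Changing $P$ by $\delta$ changes the law of $h_t$ by $O(t\delta)$ in total variation. Thus $J_P$ is Lipschitz in $P$ uniformly over policies, and so are $V_P$ and $Q_P$.

### B. Regular Games

*Definition 1 (Regularity):* $P$ is regular if every matrix game $Q_P(s)$ has a unique pair of optimal strategies $\pi^*(s),\mu^*(s)$. Their supports are denoted by $\mathcal A_s,\mathcal O_s$.

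We fix a regular $P$ and use three standard facts [17], [18].

1. Every action outside the support is strictly suboptimal against the other player's optimal strategy.
2. Every matrix near $Q_P(s)$ has a unique optimal pair, which has the same supports and varies continuously.
3. For some $\kappa$, every mixed action $p$ satisfies
$$\|p-\pi^*(s)\|_1\le\kappa\max_o\,[V_P(s)-p^\top Q_P(s)e_o]. \tag{2}$$

Regularity is generic. Matrices without a unique pair form a null set [17], and for fixed transitions, the Bellman equation expresses the mean rewards as a Lipschitz function of $Q_P$.

Define a stochastic matrix on $\mathcal S\times\mathcal O$ by
$$M((s,o),(s',o'))=\sum_a\pi^*(a|s)P(s'|s,a,o)\mu^*(o'|s').$$
Let $P',P''\to P$, put $\delta=\|P''-P'\|$, and let $z(s,o)=\pi^*(s)^\top(Q_{P''}-Q_{P'})(s)e_o$. Then
$$V_{P''}(s)-V_{P'}(s)=\langle\mu^*(s),z(s,\cdot)\rangle+o(\delta),\qquad z=(I-\gamma M)^{-1}\xi+o(\delta), \tag{3}$$
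where
$$\xi(s,o)=\sum_{a,y}\pi^*(a|s)\,(P''-P')(y|s,a,o)\,(r+\gamma V_P(s')).$$
To see this, let $\pi''$ be optimal for $P''$ and $\mu'$ for $P'$. Since the supports agree, $V_{P''}-V_{P'}=\pi''^\top(Q_{P''}-Q_{P'})\mu'$ at each state, which gives the first formula. Substituting it into the difference of the two Bellman equations gives the second.

### C. Training Partners and Learners

Training consists of $N$ rounds of $T$ steps, each started from $\rho$. A *plan* is a deterministic rule for both players' actions during a round. There are finitely many plans, and a *design* $\beta$ is a distribution over them. Any behavior policy together with any partner defines a design. Let $w_P(\beta)$ be the vector of expected visits to each $x$ in one round.

Fix a compact convex set $\mathcal B$ of allowed designs, containing some $\beta_0$ with $w_P(\beta_0)>0$. A singleton describes a prescribed partner, and the set of all designs describes a free choice. Put $\mathcal W=\{w_P(\beta):\beta\in\mathcal B\}$.

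A *learner* selects a design in $\mathcal B$ before each round, using all earlier data, and finally outputs a policy $\hat\pi$. The local minimax exploitability is
$$R_N(L)=\inf_{\text{learners}}\ \sup_{\|P'-P\|\le L/\sqrt N}\mathbb E_{P'}\mathrm{Ex}_{P'}(\hat\pi).$$
Define $R_N^{\rm st}(L)$ in the same way for learners whose output is stationary.

Let $\sigma_x^2$ be the variance of $r+\gamma V_P(s')$ under $P(\cdot|x)$. Define a linear map $B$ by
$$Bu=(I-\gamma M)^{-1}\xi,\qquad \xi(s,o)=\sum_a\pi^*(a|s)\sigma_{s,a,o}u_{s,a,o}.$$
For $w>0$, put $Z_w=B\big((G_x/\sqrt{w_x})_x\big)$, where the $G_x$ are independent standard Gaussians. This will be the limiting error of the learned Q function, averaged over own equilibrium actions.

## III. Handicapped Policies and Informed Challengers

### A. Handicapped Linear Programming

A *handicap* is a bounded function $c(h,o)$. It is stationary if it depends on $h$ only through the current state. Given a table $Q$, the policy $\mathcal G(Q,c)$ plays at $h$ a solution of
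$$\max_p\min_o\,[\,p^\top Q(s)e_o-c(h,o)\,].$$
The policy used in [2] and [3] is $\mathcal G(Q,0)$.

Let $\mathcal M$ be the set of opponent policies that use only $\mathcal O_s$ at state $s$. Write $\mathbb E^\mu$ for expectation under $(P,\pi^*,\mu)$. Let $\Delta_t\in\mathbb R^{\mathcal S\times\mathcal O}$ equal $e_{o_t}-\mu^*(s_t)$ in block $s_t$ and zero elsewhere. Regarding $c(h_t)$ as a vector in the same block, define
$$Y=\sum_{t\ge0}\gamma^t\Delta_t,\qquad \Psi(z,c)=\sup_{\mu\in\mathcal M}\mathbb E^\mu\sum_{t\ge0}\gamma^t\langle z-c(h_t),\Delta_t\rangle .$$

*Lemma 1:* For every kernel $P'$,
$$\mathrm{Ex}_{P'}(\mathcal G(Q,c))\le\frac{2(\|Q-Q_{P'}\|+\|c\|)}{1-\gamma}. \tag{4}$$
Suppose that $P_N\to P$, that $c_N\to c$ uniformly, and that $E_N=\sqrt N(Q_N-Q_{P_N})$ is bounded with $\pi^*(s)^\top E_N(s)e_o\to z(s,o)$. Then
$$\sqrt N\,\mathrm{Ex}_{P_N}\big(\mathcal G(Q_N,c_N/\sqrt N)\big)\to\Psi(z,c).$$

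*Proof:* An optimal strategy of a matrix within $\epsilon$ of $Q_{P'}(s)$ is $2\epsilon$-optimal for $Q_{P'}(s)$. Hence (1) gives (4).

For the limit, let $\mu_N$ be the opponent's equilibrium policy in $P_N$, and let $p$ be the mixed action played at $h$. For large $N$, $p$ has support $\mathcal A_s$ and equalizes the handicapped columns in $\mathcal O_s$. It tends to $\pi^*(s)$ uniformly in $h$. Since $p^\top Q_{P_N}(s)\mu_N(s)=V_{P_N}(s)$, every $o\in\mathcal O_s$ satisfies
$$\sqrt N g_{P_N}(h,o)=\langle E_N(s)^\top p-c_N(h),\,e_o-\mu_N(s)\rangle .$$
The right side converges uniformly to $\langle z(s,\cdot)-c(h),e_o-\mu^*(s)\rangle$.

For $o\notin\mathcal O_s$, $g_{P_N}(h,o)$ is below a fixed negative constant, whereas all later gains total at most $O(N^{-1/2})$. Continuing with $\mu_N$ instead gives zero. Thus the supremum in (1) may be restricted to $\mathcal M$. For each fixed $t$, the law of $(h_t,o_t)$ converges to its law under $(P,\pi^*,\mu)$, uniformly in $\mu$. Discounting controls the tail, and the limit follows. ■

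### B. Three Classes of Challengers

*Definition 2 (Informed Challenger):* Let $Z$ be an integrable random vector in $\mathbb R^{\mathcal S\times\mathcal O}$. An informed challenger is a random policy $\mu\in\mathcal M$ jointly distributed with $Z$. After $(Z,\mu)$ is drawn, the game is played by $\pi^*$ and $\mu$. The challenger is

1. *balanced* if $\mathbb EY=0$;
2. *disguised* if the play, averaged over $(Z,\mu)$, has the same law as under $(\pi^*,\mu^*)$.

Let $C_0(Z)$, $C_1(Z)$, and $C_2(Z)$ be the suprema of $\mathbb E\langle Z,Y\rangle$ over all, balanced, and disguised challengers, respectively. Write $C_j(w)=C_j(Z_w)$.

A balanced challenger has the Nash discounted action frequencies at each state. Disguise implies balance, so $C_0\ge C_1\ge C_2\ge0$.

*Lemma 2:*

1. $C_0(Z)=\mathbb E\Psi(Z,0)$. The infimum of $\mathbb E\Psi(Z,c)$ is $C_1(Z)$ over stationary handicaps and $C_2(Z)$ over all handicaps.
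2. $C_1$ and $C_2$ are invariant under translations of $Z$. For any coupling, $|C_j(Z)-C_j(Z')|\le2\mathbb E\|Z-Z'\|/(1-\gamma)$.
3. $C_j(w)$ is convex, coordinatewise nonincreasing, and homogeneous of degree $-1/2$.

*Proof:* The set $\mathcal M$ is compact and metrizable in the product topology. The joint laws of $(Z,\mu)$ with the given first marginal therefore form a weakly compact convex set. The functional
$$\mathbb E\langle Z,Y\rangle-\mathbb E\sum_t\gamma^t\langle c(h_t),\Delta_t\rangle$$
is affine and continuous in this law, by discounting and the integrability of $Z$. It is also affine and norm-continuous in $c$. Sion's theorem [19] permits exchanging supremum and infimum for such a functional on two convex sets when one is compact.

For fixed $c$, the supremum is $\mathbb E\Psi(Z,c)$. For a fixed challenger, the infimum over a vector space of handicaps is $-\infty$ unless the second term vanishes on that space. For stationary handicaps, this means $\mathbb EY=0$. For all handicaps, it means that $o_t$ has conditional law $\mu^*(s_t)$ given $h_t$ for every $t$, which is disguise. This proves 1).

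The constraints involve only the law of $\mu$, so a challenger for $Z$ can be transferred to $Z'$ through the coupling. Together with $\|Y\|_1\le2/(1-\gamma)$, this gives the inequality in 2). Translation invariance follows from $\mathbb EY=0$.

For 3), couple the challenger directly with $G$. Then $t\mapsto C_j(B(t_xG_x)_x)$ is a supremum of linear functions. It is even in each coordinate, hence nondecreasing on the positive orthant. Substituting $t_x=w_x^{-1/2}$ proves the claim. ■

## IV. Least Exploitability of Learned Policies

### A. Main Result

Let $\hat P$ be the empirical kernel, defined arbitrarily at unvisited entries, and put $\hat Q=Q_{\hat P}$. This table is the fixed point of the expected tabular M2QN update on a memory containing all the data. Define
$$C_j^*=\inf\{C_j(w):w\in\mathcal W,\ w>0\}. \tag{5}$$
By Lemma 2, the choice of the best design in (5) is a convex program. Also define $F(P,\beta,c)=\mathbb E\Psi(Z_{w_P(\beta)},c)$, with every ingredient computed in $P$.

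**Algorithm 1** Handicapped Minimax Learning With Index $m$

1. Play $\lceil\sqrt N\rceil$ rounds with $\beta_0$, and form the empirical kernel $\tilde P$.
2. Minimize $F(\tilde P,\beta,c)$ over $\beta\in(1-1/m)\mathcal B+\beta_0/m$ and $\|c\|\le m$. In the stationary version, $c$ is stationary. In the unrestricted version, $c$ vanishes after step $m$. If the problem is undefined, take $(\beta_0,0)$.
3. Play the remaining rounds with $\beta$, compute $\hat Q$ from them, and output $\mathcal G(\hat Q,c/\sqrt N)$.

*Theorem 1:* Let $P$ be regular.

1. If every round uses a design with visit vector $w>0$, then
$$\sqrt N\,\mathbb E\,\mathrm{Ex}_P(\mathcal G(\hat Q,0))\to C_0(w).$$
2. With the inner limit read as either $\liminf$ or $\limsup$,
$$\lim_{L\to\infty}\lim_{N\to\infty}\sqrt N R_N^{\rm st}(L)=C_1^*,\qquad \lim_{L\to\infty}\lim_{N\to\infty}\sqrt N R_N(L)=C_2^*.$$
3. The two versions of Algorithm 1, which do not know $P$, attain these constants as $N\to\infty$ and then $m\to\infty$.

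Ratios of squared constants therefore compare the numbers of rounds needed to reach the same small exploitability. The next two subsections prove the theorem.

### B. Upper Bounds

*Proof of Theorem 1, attainability:* Let $P_N\to P$, let $\beta_N\to\beta$ with $w=w_P(\beta)>0$, and let $c_N\to c$ uniformly. Generate independent rounds from $(P_N,\beta_N)$. For each $x$, the sum over one round of
$$\mathbf 1\{x_t=x\}\big(e_{y_{t+1}}-P_N(\cdot|x)\big)$$
is a bounded sum of martingale differences. These sums are uncorrelated for distinct $x$. Their covariances tend to $w_x$ times the multinomial covariance of $P(\cdot|x)$.

The visit counts satisfy $N_x/N\to w_x$ in probability, and $N_x<Nw_x/2$ has exponentially small probability. Hence $\sqrt N(\hat P-P_N)$ has bounded second moments and a Gaussian limit with independent blocks. By (3), the vector with entries $\sqrt N\pi^*(s)^\top(\hat Q-Q_{P_N})(s)e_o$ converges in law to $Z_w$.

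Apply Lemma 1 on a Skorokhod representation, and use (4) for uniform integrability. This gives
$$\sqrt N\,\mathbb E_{P_N}\mathrm{Ex}_{P_N}\big(\mathcal G(\hat Q,c_N/\sqrt N)\big)\to F(P,\beta,c). \tag{6}$$
Since $P_N\to P$ was arbitrary, Lemma 2 yields part 1) and the upper bounds in part 2).

The feasible set in Algorithm 1 is compact, so (6) holds uniformly on it. The function $F$ is jointly continuous for kernels near $P$, because the equilibrium supports are locally constant. Also, $\tilde P\to P$ in probability. Conditioning on the first phase shows that the scaled risk converges to the minimum of $F(P,\cdot,\cdot)$ on the feasible set.

Cutting a handicap after step $m$ changes $\Psi$ by at most $2\gamma^m\|c\|/(1-\gamma)$, and $(1-1/m)\beta+\beta_0/m\to\beta$. The minimum therefore tends to $C_1^*$ or $C_2^*$, which proves part 3). ■

### C. Lower Bounds

For $\sigma_x>0$, put $f_x(y)=(r+\gamma V_P(s')-Q_P(x))/\sigma_x$ and define
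$$P_u(y|x)\propto P(y|x)\exp\big(u_xf_x(y)/\sqrt N\big).$$
Entries with $\sigma_x=0$ are left unchanged and omitted from $u$, as they do not affect $B$. By (3), uniformly for bounded $u$,
$$\sqrt N\,\pi^*(s)^\top(Q_{P_u}-Q_P)(s)e_o\to(Bu)(s,o). \tag{7}$$

*Lemma 3:* Fix $L$. There are $\epsilon_N\to0$ such that, for every random vector $u$ with $\|u\|\le L$ and every fixed policy $\pi$,
$$\sqrt N\,\mathbb E\,\mathrm{Ex}_{P_u}(\pi)\ge C_2(-Bu)-\epsilon_N.$$
If $\pi$ is stationary, $C_2$ can be replaced by $C_1$.

*Proof:* Otherwise, some sequence of policies $\pi_N$ and laws of $u$ violates the bound by a fixed amount. The constants $C_j(-Bu)$ are bounded, so Lipschitz continuity in the kernel gives $\mathrm{Ex}_P(\pi_N)=O(N^{-1/2})$. Write $g$ and $g_u$ for the functions in (1) associated with $\pi_N$ in $P$ and $P_u$.

*Step 1: The policies approach $\pi^*$.* Call a history *possible* if it has positive probability under $(P,\pi^*,\mu^*)$. At every history, $\sum_o\mu^*(o|s)g(h,o)\ge0$. An opponent that plays $o$ at a history $h$ of length $t$, and $\mu^*$ elsewhere, therefore shows that
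$$\gamma^t\,\Pr\nolimits_P^{\pi_N,\mu^*}(h)\,g(h,o)\le\mathrm{Ex}_P(\pi_N).$$
By (2) and induction on $t$, each possible history satisfies
$$\|\pi_N(h)-\pi^*(s)\|_1=O(N^{-1/2}). \tag{8}$$
Thus, for fixed $t$, the law of $(h_t,o_t)$ under $(P_u,\pi_N,\mu)$ tends in total variation to its law under $(P,\pi^*,\mu)$. The convergence is uniform over $\mu\in\mathcal M$ and $\|u\|\le L$.

*Step 2: Expansion of the loss.* For $\mu\in\mathcal M$, the difference between (1) in $P_u$ and (1) in $P$ is
$$\mathbb E_{P_u}^{\pi_N,\mu}\sum_t\gamma^t(g_u-g)(h_t,o_t)+\sum_t\gamma^t\big(\mathbb E_{P_u}^{\pi_N,\mu}-\mathbb E_P^{\pi_N,\mu}\big)g(h_t,o_t).$$
The function $\sqrt N(g_u-g)$ is bounded. By (3), (7), and Step 1, the first term multiplied by $\sqrt N$ equals $\mathbb E^\mu\langle-Bu,Y\rangle+o(1)$.

In the second term, fix $t$. The likelihood ratio is $1+O(N^{-1/2})$, and $\mathbb E_P^{\pi_N,\mu}|g(h_t,o_t)|\to0$ by Step 1. The summand is therefore $o(N^{-1/2})$. It is also $O(t\gamma^t/\sqrt N)$, so dominated convergence applies. Uniformly in $u$ and $\mu$,
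$$\sqrt N\,\mathrm{Ex}_{P_u}(\pi_N)\ge a_N(\mu)+\mathbb E^\mu\langle-Bu,Y\rangle-o(1), \tag{9}$$
where $a_N(\mu)=\sqrt N(v_P-J_P(\pi_N,\mu))$.

*Step 3: Averaging over a challenger.* Take a disguised challenger for $-Bu$ and couple it with $u$. Redefine it to play $\mu^*$ at every impossible history. This does not alter its play against $\pi^*$.

The probability of a history is the product of the opponent's action probabilities and a factor that does not depend on the opponent's policy. By disguise, the mean of that product equals its value for $\mu^*$ along every possible history, including the next opponent action. The redefinition extends this equality to all histories. Hence
$$\mathbb EJ_P(\pi_N,\mu)=J_P(\pi_N,\mu^*)\le v_P,$$
and $\mathbb Ea_N(\mu)\ge0$.

If $\pi_N$ is stationary, (8) holds at all states because $\rho>0$. Thus $\sqrt Ng(s,o)$ is bounded for $o\in\mathcal O_s$. Step 1 and $\langle\mu^*(s),g(s,\cdot)\rangle\ge0$ give
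$$a_N(\mu)\ge\langle\sqrt Ng,\mathbb E^\mu Y\rangle-o(1).$$
Every balanced challenger therefore has $\mathbb Ea_N(\mu)\ge-o(1)$.

In either case, averaging (9) and maximizing over challengers gives a contradiction. ■

*Proof of Theorem 1, lower bounds:* Fix $\tau>0$. Give $u$ the prior $\mathcal N(0,\tau^{-1}I)$ conditioned on $\|u\|\le L$. These kernels lie within a constant multiple of $L/\sqrt N$ of $P$.

For any learner, put $W_x=N_x/N\le T$, and let $S_x$ be $N^{-1/2}$ times the sum of $f_x(y)$ over visits to $x$. The learner's choices cancel from the likelihood ratio against $P$. Uniformly in the data, its logarithm is
$$\sum_x\big(u_xS_x-\tfrac12W_xu_x^2\big)+O(N^{-1/2}).$$
Up to a density factor $1+O(N^{-1/2})$, the posterior is therefore a product Gaussian conditioned on the cube. Before conditioning, it has means $\bar u_x=S_x/(W_x+\tau)$ and variances $1/(W_x+\tau)$.

Under $P_u$, $S_x$ equals $W_xu_x+o(1)$ plus a martingale sum of variance at most $T+o(1)$. Hence $\mathbb ES_x^2\le2T+2T^2/\tau+o(1)$. For large $N$, the event $\|\bar u\|>L/2$ thus has probability $O(L^{-2})$, with a constant depending on $\tau$. Outside this event, removing the conditioning changes the Gaussian by a Wasserstein-1 distance that vanishes uniformly as $L\to\infty$, since all variances are at most $1/\tau$.

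Apply Lemma 3 to the posterior and the output policy. Then use Lemma 2, part 2), and the symmetry of centered Gaussians. Since $C_j(W+\tau\mathbf 1)\le C_j(\tau\mathbf1)$, the scaled Bayes risk is at least
$$\mathbb EC_j(W+\tau\mathbf 1)-\eta_\tau(L)-o(1),$$
where $\eta_\tau(L)\to0$ as $L\to\infty$. Here $j=1$ for stationary learners and $j=2$ otherwise. All error terms are uniform over learners.

By convexity, the first term is at least $C_j(\mathbb EW+\tau\mathbf1)$. The vector $\mathbb EW$ is within $o(1)$ of $\mathcal W$, because it is an average of vectors $w_{P_u}(\beta)$ with $\beta\in\mathcal B$.

Finally, let $w^0=w_P(\beta_0)$ and $a=\min_xw^0_x$. For $w\in\mathcal W$,
$$w+\tau\mathbf1\le w+(\tau/a)w^0=(1+\tau/a)w'$$
for some positive $w'\in\mathcal W$. Hence $C_j(w+\tau\mathbf1)\ge(1+\tau/a)^{-1/2}C_j^*$. Let $N\to\infty$, then $L\to\infty$, and then $\tau\to0$. ■

### D. Long Horizons

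Let $\Pi$ be the orthogonal projection onto the space $\mathcal H$ of vectors whose block $s$ is supported on $\mathcal O_s$ and sums to zero. Under $\mu^*$, the covariance $\Omega$ of $Y$ is block diagonal, with blocks
$$d_2(s)\big(\operatorname{diag}\mu^*(s)-\mu^*(s)\mu^*(s)^\top\big),\qquad d_2(s)=\sum_t\gamma^{2t}\Pr(s_t=s).$$
For a centered Gaussian $Z$ with covariance $\Sigma$, put
$$\Gamma(Z)=\operatorname{tr}(\Sigma^{1/2}\Omega\Sigma^{1/2})^{1/2},\qquad |Z|^2=\mathbb E\|\Pi Z\|_2^2.$$

*Theorem 2:* We always have $C_2(Z)\le\Gamma(Z)$. Suppose that the game is regular for all $\gamma$ near one. Suppose also that its equilibrium converges as $\gamma\to1$ to a pair with the same supports, under which the state chain is irreducible. Then, uniformly over centered Gaussian $Z$,
$$C_2(Z)=(1-o(1))\Gamma(Z)\asymp\frac{|Z|}{\sqrt{1-\gamma}},\qquad C_0(Z)\asymp C_1(Z)\asymp\frac{|Z|}{1-\gamma}.$$
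In particular, $(C_1^*/C_2^*)^2\asymp1/(1-\gamma)$ whenever these constants are nonzero.

*Proof:* Centered vectors with covariances $\Sigma$ and $\Omega$ have expected inner product at most $\operatorname{tr}(\Sigma^{1/2}\Omega\Sigma^{1/2})^{1/2}$, and a jointly Gaussian pair attains this bound [20]. A disguised challenger leaves the law of $Y$ unchanged, so $C_2\le\Gamma$.

Since $Y\in\mathcal H$, we may assume $Z=\Pi Z$ and $|Z|=1$. Let $\lambda$ be the stationary distribution of the equilibrium chain. We have $(1-\gamma^2)d_2(s)-\lambda(s)\to0$, so $(1-\gamma)\Omega$ tends to a matrix $\bar\Omega$ that is positive definite on $\mathcal H$. Hence $\Gamma\asymp(1-\gamma)^{-1/2}$.

To construct a challenger, draw in advance independent actions $o_{s,j}\sim\mu^*(s)$, and play $o_{s,j}$ on the $j$th visit to $s$. This challenger is disguised however the array is coupled with $Z$. Let $t_{s,j}$ be the time of that visit and $\Delta_{s,j}$ the corresponding increment. The vector
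$$\tilde Y=\sum_{s,j}\gamma^{j/\lambda(s)}\Delta_{s,j}$$
depends only on the array.

Successive return times to $s$ are independent, with mean $1/\lambda(s)$. Return and hitting times have uniformly bounded second moments, so $\mathbb E(t_{s,j}-j/\lambda(s))^2=O(j)$. Both $t_{s,j}$ and $j/\lambda(s)$ are at least $j-1$. Orthogonality of martingale differences gives
$$\mathbb E\|Y-\tilde Y\|_2^2\le\sum_{s,j}\mathbb E\big(\gamma^{t_{s,j}}-\gamma^{j/\lambda(s)}\big)^2=O\Big((\log\gamma)^2\sum_jj\gamma^{2(j-1)}\Big)=O(1).$$

By the Lindeberg theorem, $\sqrt{1-\gamma}\,\tilde Y$ converges in law to $\mathcal N(0,\bar\Omega)$. Its second moments also converge, so it can be coupled with that Gaussian with mean-square error $o(1)$. Couple the Gaussian optimally with $Z$. The resulting challenger gains $\Gamma-o((1-\gamma)^{-1/2})$, uniformly in $Z$.

It remains to bound $C_0$ and $C_1$. The bound $C_0=O(1/(1-\gamma))$ is immediate. Given $z$, let the opponent mix equally, at each step, between $\mu^*(s)$ and a maximizer of $z(s,\cdot)$ on $\mathcal O_s$. Its transition probabilities are at least half the equilibrium ones. Every state therefore has discounted occupancy of order $1/(1-\gamma)$, and
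$$\Psi(z,0)\ge k\|\Pi z\|_2/(1-\gamma)$$
for a constant $k>0$. For stationary $c$, $\Psi(Z,c)=\Psi(Z-c,0)$. By symmetry, $\mathbb E\|\Pi(Z-c)\|_2\ge\mathbb E\|Z\|_2$, which is bounded below for Gaussian $Z$ with $|Z|=1$. Lemma 2 completes the proof. ■

## V. Comparison of Training Partners

Program (5) determines the best design in every regular game. To obtain explicit comparisons, assume in this section that the law of the next state does not depend on the opponent's action. This includes all repeated matrix games.

Let the own player train with a fixed positive stationary policy $b$. Any partner then gives $w_{s,a,o}=n(s)b(a|s)\nu(o|s)$, where $n(s)$ does not depend on the partner and $\nu$ contains its action frequencies. The rows of $M$ do not depend on $o$. Up to a constant in each block, which does not affect $\langle Z,Y\rangle$, the entries of $Z_w$ are thus independent variables
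$$\xi(s,o)\sim\mathcal N\Big(0,\frac{\theta_{s,o}^2}{\nu(o|s)}\Big),\qquad \theta_{s,o}^2=\sum_a\frac{\pi^*(a|s)^2\sigma_{s,a,o}^2}{n(s)b(a|s)}.$$
With $d$ the discounted state occupancy under $\pi^*$,
$$C_0=\sum_sd(s)\,\mathbb E\max_{o\in\mathcal O_s}\xi(s,o). \tag{10}$$
We assume $\theta_{s,o}>0$ on the supports. Frequencies outside the supports do not enter the constants, so we allow them to vanish as a limit of small exploration rates.

### A. Two-Action Game

Take one state with $\mu^*=(\alpha,1-\alpha)$, as occurs for the mean reward matrix $\operatorname{diag}(1-\alpha,\alpha)$. The variable $\zeta=\xi_1-\xi_2$ has variance $\varsigma^2=\theta_1^2/\nu_1+\theta_2^2/\nu_2$. A stationary handicap with $c_1-c_2=k$ gives
$$\mathbb E\Psi(Z,c)=\frac{\mathbb E(\zeta-k)^++\alpha k}{1-\gamma}.$$
This is smallest when $\Pr(\zeta>k)=\alpha$. With $\phi$ and $\Phi$ the standard normal density and distribution function,
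$$C_0=\frac{\varsigma\,\phi(0)}{1-\gamma},\qquad C_1=\frac{\varsigma\,\phi(\Phi^{-1}(\alpha))}{1-\gamma},\qquad C_2\le\varsigma\sqrt{\frac{\alpha(1-\alpha)}{1-\gamma^2}}. \tag{11}$$

The ratio $C_0/C_1$ is unbounded as $\alpha\to0$. At $\alpha=0.1$, the linear programming policy already needs more than five times the data of the best stationary learner. At $\alpha=1/2$, it is optimal among stationary learners, but
$$\Big(\frac{C_1}{C_2}\Big)^2\ge\frac2\pi\cdot\frac{1+\gamma}{1-\gamma}.$$
This exceeds $24$ and $635$ at the discount factors $0.95$ and $0.998$ used in [3].

### B. Best-Responding, Nash, and Random Partners

*Definition 3 (Best-Responding Partner):* A partner is best-responding if, for every $s$ and $o\in\mathcal O_s$,
$$\nu(o|s)=\Pr\Big(\xi(s,o)=\max_{o'\in\mathcal O_s}\xi(s,o')\Big),$$
where the law of $\xi$ is computed from the same $\nu$.

Such a partner plays each action as often as the eventual challenger of the linear programming policy does. It is an idealization of the M2QN partner, which responds using the learned table instead of the true game.

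*Theorem 3:* A best-responding partner exists. For every such partner $\nu$ and every other partner $\nu'$,
$$C_0(\nu)^2\le2\,C_0(\nu')^2.$$
The factor two cannot be reduced. No finite factor holds for the Nash partner or the uniformly random partner.

*Proof:* By (10), it suffices to consider one state with $k=|\mathcal O_s|\ge2$. Each action is the maximizer with probability at least $2^{-k}$, since its variable may be the only positive one. The map in Definition 3 therefore sends $\{\nu:\sum_o\nu_o=1,\ \nu_o\ge2^{-k}\}$ continuously into itself. Brouwer's theorem gives a fixed point.

Write $D(\nu)=\mathbb E\max_o\xi_o$ and $m_o=\mathbb E[\xi_o\mathbf 1\{o\text{ is the maximizer}\}]>0$, so that $\sum_om_o=D(\nu)$. At a fixed point, $m_o/\nu_o$ is the mean of $\xi_o$ given that it is the maximum. Lemma 4 in the Appendix shows that $m_o/\nu_o\le2D(\nu)$.

The variables for $\nu'$ can be realized as $\xi_o\sqrt{\nu_o/\nu'_o}$. Evaluating them at the old maximizer and applying Jensen's inequality gives
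$$\frac{D(\nu')}{D(\nu)}\ge\sum_o\frac{m_o}{D(\nu)}\Big(\frac{\nu'_o}{\nu_o}\Big)^{-1/2}\ge\Big(\sum_o\frac{m_o\nu'_o}{D(\nu)\nu_o}\Big)^{-1/2}\ge2^{-1/2}.$$

For sharpness, use (11). The best-responding partner is $(1/2,1/2)$ and has $\varsigma^2=2(\theta_1^2+\theta_2^2)$. The best partner is proportional to $(\theta_1,\theta_2)$ and has $\varsigma^2=(\theta_1+\theta_2)^2$. The ratio tends to two as the reward noise in the second column vanishes.

When $\theta_1=\theta_2$, the corresponding ratio for the Nash partner is $1/(4\alpha(1-\alpha))$. After adding strictly dominated opponent actions, the ratio for the random partner is $|\mathcal O|/2$. Both are unbounded. ■

### C. Partners for Unrestricted Learners

The appropriate partner changes when the output policy may use history. Fix a state with $|\mathcal O_s|\ge2$, and put $a_o=\theta_o\sqrt{\mu^*_o/\nu_o}$. The contribution of this state to $\Gamma$ is $\sqrt{d_2(s)}$ times the nuclear norm of
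$$\big(I-\sqrt{\mu^*}\sqrt{\mu^*}^{\,\top}\big)\operatorname{diag}(a).$$
The first factor is a projection. The norm therefore lies between the trace $\sum_o(1-\mu^*_o)a_o$ and $\sum_oa_o$. By Hölder's inequality, the latter sum is minimized by
$$\nu_o\propto(\theta_o^2\mu^*_o)^{1/3}.$$
This cube-root partner minimizes the contribution to within a factor $1/(1-\max_o\mu^*_o)$. Under the assumptions of Theorem 2, it is therefore nearly optimal for long horizons when no action carries much Nash probability.

## VI. Conclusion

We have determined the least exploitability that can be learned in a regular TZMG, for a prescribed partner and for the best adaptive choice of partners. The usual linear program leaves the challenger unconstrained. Optimal stationary handicaps hold it to the gain available under Nash frequencies, and history-dependent handicaps hold it to the gain available under the full law of Nash play. No learner in the corresponding class does better. When the opponent does not control the transitions, a best-responding partner is within a sharp factor two in data of the best partner for the linear programming policy.

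The results are tabular and asymptotic, and the number of rounds tends to infinity before the horizon does. They do not bound how much data is needed before the constants apply. Games with nonunique optimal strategies, and the efficiency of best-responding partners that control the transitions, are not settled here.

## Appendix

*Lemma 4:* Let $\xi_1,\dots,\xi_k$, $k\ge2$, be independent centered Gaussians with positive variances. Then
$$\mathbb E\big[\xi_1\mid\xi_1=\max_i\xi_i\big]\le2\,\mathbb E\max_i\xi_i.$$

*Proof:* Scale $\xi_1$ to have unit variance. Put $U=\max_{i\ge2}\xi_i$ and
$$\ell(t)=\mathbb E[\xi_1\mid\xi_1>t]=\frac{\phi(t)}{1-\Phi(t)}.$$
Conditioning on $\xi_1>U$ reweights the law of $U$ by the decreasing function $1-\Phi$. Since $\ell$ is increasing, the left side of the claim is at most $\mathbb E\ell(U)$. It suffices to prove $\mathbb Eq(U)\ge0$, where
$$q(t)=2\,\mathbb E\max(\xi_1,t)-\ell(t)=2t\Phi(t)+2\phi(t)-\ell(t).$$

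We have $q(0)=0$ and $\ell'(t)=1-\operatorname{Var}(\xi_1\mid\xi_1>t)\le1$. Hence $q'=2\Phi-\ell'\ge0$ and $q\ge0$ on $[0,\infty)$.

For $t>0$, write $p=2\Phi(t)-1$. Direct calculation gives
$$q(t)+q(-t)=\frac{2tp}{1-p^2}H(t),\qquad H(t)=1-p^2-\frac{2p\phi(t)}t.$$
Furthermore,
$$H'(t)=\frac{2\phi(t)}{t^2}K(t),\qquad K(t)=p(1-t^2)-2t\phi(t).$$
Since $K(0)=0$ and $K'(t)=-2tp\le0$, the function $H$ is nonincreasing. Its limit at infinity is zero, so $q(t)+q(-t)\ge0$.

Let $f_i$ and $F_i$ be the density and distribution function of $\xi_i$. The density of $U$ is $f=\sum_{i\ge2}f_i\prod_{j\ge2,\,j\ne i}F_j$, so $f(t)\ge f(-t)$ for $t\ge0$. Therefore,
$$\mathbb Eq(U)\ge\int_0^\infty\big(q(t)+q(-t)\big)f(-t)\,dt\ge0.\qquad■$$
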